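# Best Possible One-Step Bounds in Discrete Event Dynamic Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The dynamic programming operator of a discrete event system is applied once, approximately, to a bounded nonnegative function, finitely many actions per state being evaluated from above. The only other information is a nonnegative floor on the costs and a ceiling on the expected discount factors, subject to a nondegeneracy condition. We determine, at every state, the best bounds on the optimal cost that these data imply, and a control law with the best guarantee. The bounds come from the least concave solutions of two inequalities in one real variable.**

**For finite contracting or locally contracting models with $m$ state-action pairs and a positive trial function, they are computed in $O(m\log m)$ operations. For trial functions which are nonnegative after a shift, they imply the bounds of Haurie and L'Ecuyer. They can be sharper than the later linear bounds by an arbitrarily large factor.**

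## I. Introduction

THIS paper asks what can be certified after one approximate step of value iteration. The systems considered are controlled at random event times, as in maintenance models. Two events may be arbitrarily close, so the expected discount factor of a stage may be arbitrarily close to 1.

Let $T$ be the dynamic programming (DP) operator and $V$ a trial function. MacQueen [15] and Porteus [16], [17] bounded the optimal discounted cost by means of the extreme values of the residual $T(V)-V$. Haurie and L'Ecuyer [9, Theorem 3.1] allowed for errors in the computation of $T(V)$. They also covered "locally contracting" systems, in which short stages have a positive cost. Their bound for a control law requires that law to contract in one step.

After a shift, a locally contracting system is a stochastic shortest path problem with positive costs. For such problems, Hansen [5], [6] and Hansen and Abdoulahi [7] obtained residual bounds which are linear in the value of the state. The relaxed DP inequalities of Lincoln and Rantzer [14] also lead to linear bounds.

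More recently, Hansson and Wahlberg [8] bounded the loss of a greedy law through the error of $V$ and expected visit counts, which are estimated separately. Granzotto *et al.* [4] studied stopping rules for exact value iteration in deterministic systems. Sharpness results such as those of [8] and [18] concern worst-case constants. They do not identify the best bound for the data at hand.

We identify that bound. The data are an enclosure of one DP step from a bounded $V\ge0$, a floor on the costs, and a ceiling on the discount factors. Under Assumption 2.1, our bounds hold for every system that agrees with the data, and are approached arbitrarily closely by such systems. Optimality is relative to these data. Further information, such as several iterates or a floor on the discount factors, may give more.

Several tools are borrowed. Concave rescaling combined with Jensen's inequality is the device of the variable drift theorem of Johannsen [11] and Mitavskiy *et al.* (see [13]). Least majorants come from gambling theory [2], extremal measures from the moment problem [12], and worst cases chosen pair by pair from robust DP [10]. To our knowledge, the exact bounds and their computation in one sweep are new.

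Section II describes the model and the data. Section III gives the bounds and the algorithm. Section IV considers Markov-renewal decision processes, and Section V gives examples. The proofs are in the Appendix.

## II. Decision Processes with State-Dependent Discounting

Let $X$ and $A$ be Borel spaces of states and actions. Let $\Gamma\subset X\times A$ be an analytic set with nonempty sections $A(x)$. A *system* consists of a lower semianalytic cost $g:\Gamma\to[0,\infty)$ and a Borel-measurable kernel $P(\cdot\mid x,a)$ on $X$ of total mass $\alpha(x,a)\le1$. This mass is the expected discount factor, and we read $1-\alpha$ as a probability of stopping.

Policies are universally measurable [1], and may use memory and randomization. A *control law* is a stationary deterministic policy. We write $V_\pi$ for the expected total cost of a policy $\pi$, and $V^*$ for its infimum over control laws. Define

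$$H(W)(x,a)\triangleq g(x,a)+\int_X W(y)\,P(dy\mid x,a),\tag{1}$$

$T_\mu(W)(x)\triangleq H(W)(x,\mu(x))$, and $T(W)(x)\triangleq\inf_{a\in A(x)}H(W)(x,a)$.

The model of [9] has this form, with $P(dy\mid x,a)=\beta(y)Q(dy\mid x,a)/\beta(x)$, except that its costs may be negative. It has two versions.

*Version C (contracting):* $\alpha\le\alpha_1<1$ and $g_0\le g\le g_1$, where $g_0\le0\le g_1$.

*Version LC (locally contracting):* $g\ge K_1+K_2\alpha$, where $K\triangleq K_1+K_2>0$. Moreover, along some control law $\tilde\mu$ one has $\alpha\le\delta_1<1$ and $g\le g_1$, where $g_1\ge0$.

*Remark 2.1:* Replace $g$ by $g+c(1-\alpha)$ and every value function $W$ by $W+c$. Residuals are unchanged. The expected cost of $n$ stages increases by $c$ times the probability of having stopped. With $c=-g_0/(1-\alpha_1)$ in version C, the new costs are nonnegative. With $c=K_2$ in version LC, they are at least $K$. In both cases a policy stops almost surely or has infinite cost, so $V_\pi$ becomes $V_\pi+c$. We make this shift throughout. In version LC, the constant $M\triangleq K_2+g_1/(1-\delta_1)$ then satisfies $T_{\tilde\mu}(M)\le M$, and $K\le V^*\le M$.

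Fix a bounded lower semianalytic function $V\ge0$. The *data* are $V$ and four functions $\kappa,\gamma,L,U$ on $\Gamma$, with $0\le\gamma\le1$ and $0\le\kappa\le L\le U\le\infty$, such that

$$g\ge\kappa,\qquad \alpha\le\gamma,\qquad L\le H(V)\le U.\tag{2}$$

Any system on $(X,A,\Gamma)$ which satisfies (2) is called *compatible*. An action with $U(x,a)<\infty$ is called *examined*.

*Assumption 2.1:* a) The set of examined actions at $x$ is $A_0(x)=\{\mu_1(x),\dots,\mu_J(x)\}$. Here $\mu_1,\dots,\mu_J$ are control laws along which $\kappa$, $\gamma$, and $U$ are universally measurable.

b) The function $\kappa+1-\gamma$ is positive. For each $t>0$, it is bounded away from 0 on the pairs with $V(x)\ge t$.

*Remark 2.2:* In [9] one knows $V_1$ and a law $\mu$ with $-\delta^-\le T(V)-V_1\le\delta^+$ and $T_\mu(V)\le V_1+\epsilon_0$. Any $\epsilon_0>\delta^+$ is possible. This is the case $J=1$, with

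$$L(x,a)=\max(\kappa,V_1(x)-\delta^-),\qquad U(x,\mu(x))=V_1(x)+\epsilon_0,\tag{3}$$

where $(\kappa,\gamma)=(0,\alpha_1)$ in version C and $(\kappa,\gamma)=(K,1)$ in version LC. The condition $V\ge0$ holds for all trial functions of [9] in version C. In version LC it excludes only functions which fall below the a priori bound $K$ on $V^*$.

## III. Exact Bounds for the Solution of the DP Equation

Let $\mathcal C$ be the set of concave functions $E:[0,\infty)\to[0,\infty)$. Put $E[\gamma,w]\triangleq\gamma E(w/\gamma)$ for $\gamma>0$, and $E[0,w]\triangleq0$. With the data evaluated at $(x,a)$, define

$$B^+(E)(x)\triangleq\min_{a\in A_0(x)}\{U+E[\gamma,U-\kappa]\},\tag{4}$$

$$B^-(E)(x)\triangleq\inf_{a\in A(x)}\{L-E[\gamma,L-\kappa]\}.\tag{5}$$

We consider two separate inequalities for $E\in\mathcal C$:

$$V(x)+E(V(x))\ge B^+(E)(x)\qquad\forall\,x\in X,\tag{6}$$

$$V(x)-E(V(x))\le B^-(E)(x)\qquad\forall\,x\in X.\tag{7}$$

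The unknown is a function of one real variable, whatever the dimension of $X$.

*Theorem 3.1:* Under Assumption 2.1, (7) has a least solution $E^-$. If (6) has a solution, it has a least one $E^+$. Set

$$\underline V\triangleq B^-(E^-),\qquad \bar V\triangleq B^+(E^+),$$

and let $\hat\mu(x)$ be the first $\mu_j(x)$ attaining the minimum in $B^+(E^+)(x)$. The following holds, where assertions on $\bar V$ and $\hat\mu$ suppose that (6) has a solution.

a) In every compatible system, $V_\pi\ge\underline V$ for all policies $\pi$, and

$$\underline V\le V^*\le V_{\hat\mu}\le\bar V.\tag{8}$$

b) Let $X_0\subset X$ be finite and $\epsilon>0$. There is a compatible system in which $V^*\le\underline V+\epsilon$ on $X_0$. There is also one in which $V_\pi\ge\bar V-\epsilon$ on $X_0$ for all policies $\pi$.

c) Suppose that $\kappa$, $\gamma$, and $L$ do not depend on the action, and that every state has an unexamined action. For $X_0$ and $\epsilon$ as in b), there is a single compatible system in which

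$$V_\pi-V^*\ge\bar V-\underline V-2\epsilon\quad\text{on }X_0$$

for every policy $\pi$ that uses only examined actions.

d) If (6) has no solution, then $\sup_xV^*(x)$ is unbounded over the compatible systems.

When $\Gamma$ is finite, b) and c) hold with $X_0=X$ and $\epsilon=0$. ■

*Remark 3.1:* By monotonicity of $B^\pm$, any solution of (6) or (7) gives a valid bound. One can make (6) solvable by adjoining a *stop action* of cost $c$, with $P=0$ and data $\kappa=L=U=c$, $\gamma=0$. The constant $E\equiv c$ is then a solution.

In version LC we may do this in (6) with $c=M$, and use $\tilde\mu$ wherever $\hat\mu$ would stop. At those states $T_{\tilde\mu}(\bar V)\le T_{\tilde\mu}(M)\le M=\bar V$, so the proof of (8) applies to the original system.

We now turn to the computation of $E^\pm$. To each pair $(x,a)$ attach its *level* $b=V(x)$ and the numbers

$$(\rho,w)=(U-b,\;U-\kappa)\ \text{ for (6)},\qquad(\rho,w)=(b-L,\;L-\kappa)\ \text{ for (7)}.$$

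Then (6) requires

$$E(b)\ge\rho+E[\gamma,w]\tag{9}$$

for at least one examined action at each state, and (7) requires (9) for all pairs. A *standard condition* of level $b>0$ is an inequality

$$E(b)\ge\min_j\{\rho_j+\theta_jE(v_j)\},\qquad 0\le v_j\le b,\quad\theta_j\ge0,\quad\theta_jv_j<b,\tag{10}$$

with finitely many $j$. The algorithm below solves a finite family of such conditions, visiting each only once. It is run separately for (6) and (7).

*Theorem 3.2:* Let Assumption 2.1 hold, with $V>0$ and $\Gamma$ finite of size $m$. Suppose that either

i) $\gamma$ takes only the values 0 and 1, or

ii) $\kappa=0$ wherever $\gamma>0$.

Then the algorithm computes $E^-$ and $\underline V$. It also computes $E^+$, $\bar V$, and $\hat\mu$, or finds that (6) has no solution. It uses $O(m\log m)$ arithmetic operations and comparisons. ■

Case i) contains the data (3) for version LC, and case ii) contains them for version C. Both allow a stop action.

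### Algorithm

① In case i), discard the pairs with $\gamma=1$ and $w\ge b$. For the other pairs with $\gamma=1$, set $\theta:=1$ and $v:=w$.

In case ii), raise $U$ (or $L$) to $\gamma b$ where it is smaller, and update $\rho$ and $w$. For $\gamma>0$, set $\theta:=w/b$ and $v:=\gamma/w$. Then replace $(b,\rho)$ by $(1/b,\rho/b)$ for all pairs. The unknown becomes $s\mapsto sE(1/s)$.

In both cases, set $\theta:=v:=0$ where $\gamma=0$.

② For (6), form one condition (10) per state from its remaining examined actions. If some state has none, stop: there is no solution. For (7), form one condition per remaining pair. Sort the conditions by increasing level and set $E:=0$.

③ If no condition remains, go to ⑤. Otherwise, for the next condition, compute

$$z:=\min_j\ \max_{0\le t\le v_j,\ t<b}\ \frac{\rho_j(b-t)+\theta_j(b-v_j)E(t)}{b-t-\theta_j(v_j-t)}.\tag{11}$$

④ Replace $E$ by the least function in $\mathcal C$ which lies above $E$ and is at least $z$ at $b$. Go to ③.

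⑤ In case ii), undo the change of unknown. Evaluate (4) or (5) with the original data.

For general state spaces, the next theorem gives explicit estimates. The suprema are over examined pairs for the sign $+$ and over all pairs for the sign $-$. An empty supremum is 0.

*Theorem 3.3:* Let Assumption 2.1 hold with $J=1$.

a) Let $\gamma\equiv1$. For the sign $+$, suppose that $\sup\rho/\kappa<1$. Define

$$\Lambda^\pm(t)\triangleq\sup\Big\{\frac{\rho}{\kappa\mp\rho}:\rho>0,\ b>t\Big\},\qquad\ell^\pm\triangleq\sup\{\kappa\mp\rho:\rho>0\}.$$

Then $E^\pm$ exists, and for $u\ge0$,

$$\int_{\ell^\pm}^{u+\ell^\pm}\Lambda^\pm(t)\,dt\le E^\pm(u)\le\int_0^u\Lambda^\pm(t)\,dt.\tag{12}$$

b) Let $\kappa\equiv0$, let $\gamma\in(0,1)$ be constant, and let $U$ be bounded on the examined pairs. Define

$$R^\pm(t)\triangleq\frac1{1-\gamma}\sup\{\rho:\rho>0,\ b\le t\}.$$

Then $E^\pm$ exists, and for $u>0$,

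$$E^+(u)\le u\exp\Big(\int_u^\infty\frac{R^+(t)\,dt}{t\,(t+R^+(t))}\Big)-u,\qquad E^-(u)\le u\int_u^\infty\frac{R^-(t)}{t^2}\,dt.\quad\blacksquare\tag{13}$$

Let $r^\pm\triangleq\sup\max(0,\rho)$, and let $\kappa\equiv K$ in a). Replacing $\Lambda^\pm$ by its largest value gives the best *linear* solutions,

$$E(u)=\frac{r^+}{K-r^+}\,u\ \text{ for (6)},\qquad E(u)=\frac{r^-}{K+r^-}\,u\ \text{ for (7)}.\tag{14}$$

These are bounds of the type found in [5]–[7] and [14]. Replacing $R^\pm$ by its supremum in (13) gives the classical constants $r^\pm/(1-\gamma)$.

Those bounds charge the largest residual at every stage. The exact bounds give less weight to residuals at low levels when $\gamma\equiv1$, and to residuals at high levels when $\kappa\equiv0$. The right side of (12) is a variable drift estimate. The left side shows that it is within $\ell^\pm\Lambda^\pm(0)$ of the optimum.

*Corollary 3.1:* Take the data (3), with $V\ge0$. In version C, let $h=\alpha_1/(1-\alpha_1)$. In version LC, let $V_1\le M$ and $h=M/K-1$, and use the stop action as in Remark 3.1. Then

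$$L-hr^-\le\underline V\le V^*\le V_{\hat\mu}\le\bar V\le U+hr^+.\tag{15}$$

In version LC, suppose that approximate value iteration is run with iterates in $[K,M]$, and that $\delta^-$, $\delta^+$, and $\epsilon_0$ tend to 0. Then, for each $\epsilon>0$, an $\epsilon$-optimal control law is certified after finitely many iterations. ■

*Remarks 3.2:* a) Let $\epsilon_0$ decrease to $\delta^+$. In version C, the outer terms of (15) give [9, (18), (19)]. In version LC, those inequalities use a parameter $\alpha_1\in(0,1)$ and an integer $n_0>h/\alpha_1$. Their margins beyond $L$ and $U$ are at least

$$\Big(n_0-1+\frac{\alpha_1n_0}{1-\alpha_1}\Big)r^\pm\ \ge\ \max(h,\,4h-1)\,r^\pm.$$

Thus even the outer terms of (15) imply them.

b) No contraction property of $\mu$ is needed. If $T_\mu$ has a modulus below 1, as assumed in [9, (21)], one may take $\gamma(x,\mu(x))$ equal to that modulus. The constant solution of (6), together with the lower bound in (15), then gives [9, (22)].

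c) The last assertion of the corollary extends [9, Theorem 3.3 b)] from version C to version LC. It uses only the linear solutions (14).

## IV. Markov-Renewal Decision Processes

Consider a homogeneous Markov-renewal decision process with discount rate $\sigma>0$. Let $\tilde Q$ be the joint law of the sojourn time $\zeta$ and the next state. This process is a system with

$$P(dy\mid x,a)=\int e^{-\sigma\zeta}\,\tilde Q(d\zeta,dy\mid x,a).$$

Conversely, every system has this form, with $\zeta=-\sigma^{-1}\ln\alpha(x,a)$, provided that $\zeta=\infty$ is allowed. The extremal systems of Theorem 3.1 therefore belong to this class.

When $X$ is continuous, one may group the pairs into finitely many cells. On each cell, replace $b$ in (9) by a lower bound, and $\rho$, $w$, $\gamma$ by upper bounds. By monotonicity, a solution of the rounded inequalities solves the original ones. Whenever the rounded inequalities have the form (10), steps ③ and ④ thus produce valid bounds, although not necessarily the exact ones. As in [9], the enclosure $L\le H(V)\le U$ must be supplied.

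*Remark 4.1:* The constants $g_1$ and $\delta_1$ of version LC are not among the data (3). Suppose that $\tilde\mu(x)\ne\mu(x)$ for all $x$. The first system in Theorem 3.1 b) can be built by changing only actions of $\mu$, so these constants cannot improve $\underline V$.

Nor can they improve $\bar V$, computed without the stop action, if $(1-\delta_1)M\ge K$ and some state $y$ satisfies

$$(1-\delta_1)M+\delta_1\min(V(y),\bar V(y))>\sup_x\bar V(x).\tag{16}$$

To see this, put $y$ in $X_0$ in the proof of b). For $x\in S$, give $\tilde\mu(x)$ the cost $(1-\delta_1)M$, which is $g_1$ before the shift, and the mass $\delta_1$ at $y$. For small $\epsilon$, (16) gives $H(V)\ge L$ and $H(W)\ge W$ for this action, as that proof requires. Condition (16) holds near convergence whenever $\sup V^*<M$. We make no such claim about the cost ceiling of version C.

## V. Examples: The Gain over Linear and Constant Bounds

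*Example 5.1:* Take three states with one action each, $\kappa=\gamma=1$, and

$$V=(2,\ 3,\ 20),\qquad L=U=(2.5,\ 3.2,\ 20.01).$$

For (6), step ③ gives successively $z=2$, $2.25$, and $2.25+17/99$. Hence $\bar V=(4,\ 5.25,\ 22.42\ldots)$. The linear solution (14) gives $39.02$ at the third state.

The bound $\bar V$ is attained with unit costs. State 1 is repeated with probability $3/4$, and otherwise the process stops. State 2 is repeated with probability $1/5$, and otherwise leads to state 1. State 3 is repeated with probability $16.01/17$, and otherwise leads to state 2.

The gain can be arbitrarily large. Take two states with $V=(2,N)$ and $L=U=(2.5,N)$, where $N\ge3$. At the second state $\bar V-U=2$, whereas (14) gives $N-1$.

*Example 5.2:* The greedy action need not have the best guarantee. Take one state, $V=10$, $\gamma=1$, and $L=U$. Let two actions have $(\kappa,U)=(1,\,10.5)$ and $(5,\,10.6)$. The first is greedy, and it costs 20 if $g=1$ and $\alpha=0.95$. The law $\hat\mu$ selects the second, with $\bar V=125/11$.

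*Example 5.3:* In Theorem 3.3 b), let $X=\{1,\dots,N\}$, $V(x)=x$, $L=x-\delta\sqrt x$, and $U=x+\delta\sqrt x$, where $0<\delta\le1$. With $c=\delta/(1-\gamma)$ we have $R^\pm(t)\le c\sqrt t$. Then (6)–(8) and (13) give

$$x-2c\sqrt x\le V^*(x)\le(\sqrt x+c)^2$$

for every $N$. The classical margins beyond $L$ and $U$ equal $\gamma c\sqrt N$.

*Example 5.4:* Assumption 2.1 allows the cost floor to tend to 0. Let $X=(0,1/2]$, $V(x)=x$, $\gamma=1$, $\kappa=x^p$ with $p>1$, and $L=\max(\kappa,x-\delta)$. Here $\Lambda^-(0)=1$, so linear solutions give nothing beyond $V^*\ge\kappa$, however small $\delta$ is. For each fixed $x$, the exact bound satisfies

$$x-\underline V(x)\sim\frac{\pi/p}{\sin(\pi/p)}\,\delta^{1/p}\qquad(\delta\to0).$$

Indeed, $x-\underline V(x)=\delta+E^-(x-\delta-x^p)$ for small $\delta$, and the constant equals $\int_0^\infty(1+s^p)^{-1}ds$. The upper estimate follows from (12) and $\Lambda^-(t)\le\delta/(t^p+\delta)$.

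For the lower estimate, fix $s'>s>0$. For small $\delta$, the state $s'\delta^{1/p}$ has $\rho=\delta$ and $w>s\delta^{1/p}$. By (9) and concavity, the slope of $E^-$ at $s\delta^{1/p}$ is then at least $1/(1+s'^p)$. Let $s'$ decrease to $s$ and apply Fatou's lemma.

## Appendix
## Proofs of the Results of Section III

A function $E\in\mathcal C$ is nondecreasing, and $E(v)/v$ is nonincreasing. Hence $E[\gamma,w]$ is nondecreasing in both arguments. Together with Jensen's inequality, this gives

$$\int E(V)\,dp\le E[\gamma,w]\tag{A.1}$$

for every measure $p$ with mass at most $\gamma$ and $\int V\,dp\le w$.

Let $I(v)=v$. If $E\le I$, then $E(0)=0$ and the slopes of $E$ lie in $[0,1]$. In that case $w-E[\gamma,w]$ is nonnegative and nondecreasing in $w$.

We also need the following standard comparison argument.

*Lemma:* Let $W\ge0$ be bounded and universally measurable.

i) If $T_\mu(W)\le W$, then $V_\mu\le W$.

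ii) Suppose that $W\le T(W)$. Suppose also that, for each $t>0$, $g+1-\alpha$ is bounded away from 0 on the pairs with $W(x)\ge t$. Then $V_\pi\ge T(W)$ for every policy $\pi$.

Both statements remain true on a set of states and actions which the process cannot leave.

*Proof:* In i), the expected cost of $n$ stages is at most $T_\mu^n(W)\le W$.

In ii), let $V_\pi(x)<\infty$, and count $W(x_n)$ as 0 after stopping. By induction on $n\ge1$,

$$T(W)(x)\le V_\pi(x)+\mathbb E_\pi W(x_n).$$

The process stops at most once, so the expected sum of $g+1-\alpha$ over all stages is at most $V_\pi(x)+1$. Therefore $\sum_n\mathbb P_\pi(W(x_n)\ge t)<\infty$ for each $t>0$. As $W$ is bounded, $\mathbb E_\pi W(x_n)\to0$. ■

*Proof of Theorem 3.1:* Each of (6) and (7) has the form $E(V)\ge\Phi(E)$, with $\Phi=B^+-V$ or $\Phi=V-B^-$. In both cases $\Phi$ is nondecreasing in $E$. If solutions exist, their pointwise infimum $E_*$ belongs to $\mathcal C$. Every solution satisfies $E(V)\ge\Phi(E_*)$, so $E_*$ is a solution. Since $B^-(I)\ge0$, the function $I$ solves (7). Thus $E^-$ exists and $E^-\le I$.

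a) In a compatible system, $\int V\,dP=H(V)-g\le U-\kappa$. By (6) and (A.1), with the data evaluated along $\hat\mu$,

$$T_{\hat\mu}(\bar V)\le T_{\hat\mu}(V+E^+(V))\le U+E^+[\gamma,U-\kappa]=\bar V.$$

Both $\bar V$ and $\hat\mu$ are universally measurable by Assumption 2.1 a). Part i) of the lemma gives $V_{\hat\mu}\le\bar V$.

Next let $W=V-E^-(V)$, so that $0\le W\le V$. For every pair, (A.1) and $E^-\le I$ give

$$H(W)\ge H(V)-E^-[\gamma,H(V)-\kappa]\ge L-E^-[\gamma,L-\kappa].$$

Hence $T(W)\ge\underline V\ge W$. By Assumption 2.1 b), part ii) of the lemma applies, and $V_\pi\ge\underline V$.

b) We first reduce either inequality to a finite one. Let $\Sigma\subset\Gamma$ be finite, with set of states $S\supset X_0$. For (6), take $\Sigma$ to consist of all examined pairs at the states of $S$. Define $\Phi_\Sigma$ on $S$ like $\Phi$, using only the pairs of $\Sigma$. Let $E_\Sigma$ be the least solution of $E(V)\ge\Phi_\Sigma(E)$ on $S$.

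The functions $E_\Sigma$ increase with $\Sigma$ and are bounded by $E^\pm$. Their directed limit therefore belongs to $\mathcal C$. The requirement at one state in (6), or at one pair in (7), depends continuously on finitely many values of $E$, and is imposed for all large $\Sigma$. So the limit solves the full inequality, and equals $E^\pm$.

It follows that $\Phi_\Sigma(E_\Sigma)$ increases pointwise to $\Phi(E^\pm)$. For (6) this is a limit in a finite minimum, and for (7) it is an interchange of suprema. Choose $\Sigma$ such that

$$e\triangleq\Phi_\Sigma(E_\Sigma)\ge\Phi(E^\pm)-\epsilon\quad\text{on }X_0.\tag{A.2}$$

If $\Gamma$ is finite, taking all relevant pairs gives (A.2) with $\epsilon=0$.

Define

$$\hat e(v)\triangleq\max\Big\{\sum_{y\in S}p_ye(y):\ p\ge0,\ \sum_yp_y\le1,\ \sum_yp_yV(y)\le v\Big\}.$$

This function belongs to $\mathcal C$ and satisfies $\hat e(V)\ge e$ on $S$. Since $e\le E_\Sigma(V)$, (A.1) gives $\hat e\le E_\Sigma$. Thus $\Phi_\Sigma(\hat e)\le e\le\hat e(V)$, and minimality forces $\hat e=E_\Sigma$.

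Multiplying a maximizer at $v=w/\gamma$ by $\gamma$, we obtain for each pair of $\Sigma$ a measure $p$ on $S$ such that

$$p(S)\le\gamma,\qquad\int V\,dp\le w,\qquad\int e\,dp=E_\Sigma[\gamma,w].\tag{A.3}$$

For $\gamma=0$, take $p=0$. We now modify the given system at the states of $S$ only.

*Lower bound.* For each pair of $\Sigma$, set $P=p$ and $g=L-\int V\,dp$. Then $g\ge L-w=\kappa$ and $H(V)=L$, so the new system is compatible. Let $W=V-e$ on $S$. By (A.3), on $\Sigma$,

$$H(W)=L-E_\Sigma[\gamma,L-\kappa].$$

These numbers are nonnegative because $E_\Sigma\le I$, and their minimum at a state $x$ is $W(x)$. Take a law which chooses a minimizer on $S$ and follows $\mu_1$ elsewhere. It never leaves $S$. By part i) of the lemma and (A.2), $V^*\le W\le\underline V+\epsilon$ on $X_0$.

*Upper bound.* For each pair of $\Sigma$, set $P=p$ and $g=U-\int V\,dp$. Then $g\ge\kappa$ and $H(V)=U$. Let $W=V+e=B^+(E_\Sigma)$ on $S$. By (A.3), on $\Sigma$,

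$$H(W)=U+E_\Sigma[\gamma,U-\kappa]\ge W.$$

For an unexamined action at a state of $S$, set $P=0$, and let $g$ be the original value of $H(V)$ plus $\max_SW$. This cost is lower semianalytic [1, Lemma 7.30 and Proposition 7.48]. Again (2) holds and $H(W)\ge W$.

The process cannot leave $S$. The quantity $g+1-\alpha$ is positive on the finite set $\Sigma$, and is at least 1 for the other actions at $S$. By part ii) of the lemma and (A.2), $V_\pi\ge W\ge\bar V-\epsilon$ on $X_0$.

c) In (7), all actions at a state now give the same inequality (9). The set $\Sigma$ for the lower bound may therefore be formed of unexamined pairs. Modify these pairs as for the lower bound, and modify only the examined pairs as for the upper bound. The two sets of pairs are disjoint. The first argument still gives $V^*\le\underline V+\epsilon$ on $X_0$. The second gives $V_\pi\ge\bar V-\epsilon$ on $X_0$ for policies that use only examined actions.

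d) Adjoin a stop action of cost $c$, and let $E$ be the least solution of the enlarged inequality (6). If the original $B^+(E)$ were at most $c$ everywhere, $E$ would solve the original (6). Hence the enlarged upper bound equals $c$ at some state. By b), there is a compatible system in which all policies cost at least $c-1$ from that state. This remains true when the stop action is removed, and $c$ is arbitrary. ■

*Proof of Theorem 3.2:* We first check that step ① preserves the least solution. For (7), the function $I$ is a solution both before and after pairs are discarded or $L$ is raised. It therefore suffices to compare solutions $E\le I$.

In case i), let $\gamma=1$ and $w\ge b$. For (6), we have $\rho\ge\kappa>0$, so (9) never holds. For (7), we have $E(w)-E(b)\le w-b\le-\rho$, so (9) always holds. In both cases the pair can be discarded. The remaining pairs have the form (10).

In case ii), let $\gamma>0$, so that $\kappa=0$ and $\gamma<1$. Suppose that $w\le\gamma b$. For (6), inequality (9) always holds. For (7), it reads $G(b)\le\gamma G(w/\gamma)$, where $G=I-E$ is nonnegative and nondecreasing. This is equivalent to $G(b)=0$. Raising $w$ to $\gamma b$ thus changes nothing.

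All arguments of $E$ are now positive, so the least solution vanishes at 0. The map $\tilde E(s)=sE(1/s)$ is an order-preserving involution of the nonnegative concave functions on $(0,\infty)$. It turns (9) into

$$\tilde E(1/b)\ge\rho/b+(w/b)\,\tilde E(\gamma/w).$$

This has the form (10), since $\gamma/w\le1/b$ and $(w/b)(\gamma/w)<1/b$.

We now prove by induction that, after step ④, $E$ is the least solution of the conditions already treated. We also show that it is continuous, piecewise affine, zero at 0, and constant beyond the last level treated. Let $b$ be the next level.

For $s\ge E(b)$, let $E^s$ be the least function in $\mathcal C$ above $E$ with value at least $s$ at $b$. For some $\tau<b$, it equals $E$ on $[0,\tau]$, is affine on $[\tau,b]$, and equals $s$ from $b$ on. For $v\le b$,

$$E^s(v)=\max_{0\le t\le v,\ t<b}\frac{(b-v)E(t)+(v-t)s}{b-t}.\tag{A.4}$$

The denominator in (11) is positive. Indeed, if $v_j<b$, it is affine in $t$ and positive at $t=0$ and $t=v_j$. If $v_j=b$, it equals $(1-\theta_j)(b-t)$ with $\theta_j<1$. Substituting (A.4) in (10), we see that $E^s$ satisfies the new condition if and only if $s\ge z$. Step ④ produces $E'=E^{\max(z,E(b))}$, which therefore satisfies it.

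Let $F\in\mathcal C$ satisfy the old conditions and the new one, and put $s=F(b)$. Then $F\ge E$, so $F\ge E^s$ with equality at $b$. Hence $E^s$ satisfies the new condition. This gives $s\ge z$, and so $F\ge E'$.

It remains to see that $E'$ still satisfies the old conditions. The difference $\Delta=E'-E$ vanishes on $[0,\tau]$, and is convex and nonnegative on $[\tau,b]$. It is thus convex on $[0,b]$, with $\Delta(0)=0$. For a term $(\rho,\theta,v)$ of an old condition of level $b'\le b$,

$$\theta\Delta(v)\le\frac{\theta v}{b'}\,\Delta(b')\le\Delta(b').$$

So $E'(b')-\theta E'(v)\ge E(b')-\theta E(v)$, which completes the induction.

For the operation count, store the vertices of $E$ in a stack, as in Graham's scan [3]. Step ④ removes some vertices from the top and adds at most one, so its total cost is $O(m)$.

The ratio in (11) is a concave function divided by a positive affine one. Hence it increases strictly up to its set of maximizers and decreases strictly afterwards. It is monotone on each affine piece of $E$, and it is constant if $v_j=b$. Its maximum is therefore found by bisection among the vertices in $[0,v_j]$ and the point $v_j$, in $O(\log m)$ operations. Sorting and step ⑤ take $O(m\log m)$ operations. ■

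*Proof of Theorem 3.3:* We omit the signs on $\Lambda$, $\ell$, and $R$.

a) The function $\Lambda$ is bounded and nonincreasing, so $E(u)=\int_0^u\Lambda$ belongs to $\mathcal C$. For a pair with $\rho>0$, we have $b-w=\kappa\mp\rho>0$, and $\Lambda\ge\rho/(b-w)$ on $[0,b)$. Thus $E(b)-E(w)\ge\rho$.

Let $\rho\le0$. For (6), we have $w\le b$, and (9) is immediate. For (7), we have $\Lambda\le1$, so $E(w)-E(b)\le\max(0,w-b)\le-\rho$. Hence $E$ is a solution, which proves the right side of (12).

Conversely, take a pair with $\rho>0$ and $b>t+\ell$, where $t>0$. Then $w>t$. Since $J=1$, $E^\pm$ satisfies (9) for this pair. By concavity, its right derivative at $t$ is at least

$$\frac{E^\pm(b)-E^\pm(w)}{b-w}\ge\frac\rho{b-w}.$$

This derivative is therefore at least $\Lambda(t+\ell)$. Integration gives the left side of (12).

b) The function $R$ is bounded and nondecreasing. For the sign $+$, let $F(u)-u$ be the first right side in (13). Then $F(u)\ge u$, and $(\ln F)'=1/(u+R(u))$ almost everywhere. Put $\phi(u)=F(u)/(u+R(u))$. For $0<s<t$,

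$$\frac{F(t)}{F(s)}\le\exp\int_s^t\frac{du}{u+R(s)}=\frac{t+R(s)}{s+R(s)},$$

so $\phi(t)\le\phi(s)$. Thus $F$ is concave, with supergradient $\phi(s)$ at $s$. This means that $F(v)\le\phi(s)(v+R(s))$ for all $v$. Extend $F$ to 0 by continuity.

For an examined pair and any $s>b$, we have $U\le s+(1-\gamma)R(s)$. Hence

$$\gamma F(U/\gamma)\le\phi(s)(U+\gamma R(s))\le F(s).$$

Letting $s$ decrease to $b$ shows that $F-I$ solves (6).

For the sign $-$, let $E$ be the second right side in (13), with $E(0)=0$. For $b>0$, put

$$k(b)=\int_b^\infty\frac{R(t)-R(b)}{t^2}\,dt\ \ge0.$$

The integrand is nonpositive for $t<b$ and nonnegative for $t>b$. Hence $E(v)\le R(b)+k(b)v$, with equality at $v=b$. In particular, $E\in\mathcal C$.

We check that $\min(E,I)$ solves (7). If $E(b)\ge b$, this follows because $I$ satisfies (9). Otherwise $b>0$ and $k(b)<1$. Then

$$E(b)-\gamma E(L/\gamma)\ge(1-\gamma)R(b)+k(b)\rho\ge\rho,$$

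by the definition of $R$ when $\rho>0$, and by $k(b)<1$ when $\rho\le0$. ■

*Proof of Corollary 3.1:* The inner inequalities of (15) are (8). In version C, the constants $r^\pm/(1-\alpha_1)$ solve (6) and (7), and give the outer ones.

In version LC, (14) and $L\le M$ give

$$\underline V\ge L-\frac{r^-}K(L-K)\ge L-hr^-.$$

The stop action ensures $\bar V\le M$. If $r^+\ge K$, then $\bar V\le K+hK\le U+hr^+$. If $r^+<K$, (14) gives $(K-r^+)(\bar V-U)\le r^+(U-K)$, that is,

$$K(\bar V-U)\le r^+(\bar V-K)\le r^+(M-K).$$

This proves (15).

Finally, [9, Theorem 3.3 a)] states that iterates within the a priori bounds, whose errors $\delta^\pm$ tend to 0, converge uniformly to $V^*$. Hence $r^\pm\to0$. By (15),

$$V_{\hat\mu}-V^*\le\bar V-\underline V\le\epsilon_0+\delta^-+h(r^++r^-)\to0.\quad\blacksquare$$
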